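\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vc}{\mathbf}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wG}{\widetilde{G}}
\newcommand{\steps}{\sum_{\textup{steps}}}

\begin{document}

\title{Heavy-Traffic Phase Transition in a Queue\\ with Competing Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a freelance job website on which several freelancers may be doing the same job, and the first to finish wins. Each of $N$ freelancers picks at random among the posted jobs that match his skills. In queueing terms, this is cancel-on-completion redundancy with random order of service. We assume Poisson arrivals, patient customers and complete resource pooling. The times that different freelancers need for one job have an arbitrary joint distribution, common to all jobs, with all moments finite. The behaviour near load $\rho=1$ turns out to be governed by one explicit number $\delta$, which depends on that distribution only through its first and second moments. If $\delta>0$, the steady-state number of jobs multiplied by $1-\rho$ converges to a Gamma law of shape $\delta$. If $\delta<0$, no scaling is needed: the system is positive recurrent at $\rho=1$, with a power tail. The mean number of jobs grows like $(1-\rho)^{-(1+\delta)}$ for $-1<\delta<0$ and stays bounded for $\delta<-1$, although the system is transient for every $\rho>1$.

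\vspace{2ex} \textit{Keywords:} freelance job websites, redundancy, random order of service, dependent job sizes, heavy traffic, Lyapunov functions.

\vspace{2ex} \textit{MSC2020:} Primary 60K25; Secondary 60F05, 60K05, 90B22.
\end{abstract}

\section{Introduction}

On some freelance websites a job is never assigned to anybody. It stays on the main page, any qualified freelancer may take it up, and only one of them is paid. Remerova and Zwart \cite{RZ} modelled the application stage of a freelance website, with freelancers who choose jobs at random, and found its fluid limit in overload. They named the service stage as the next thing to understand, above all the situation where one job is done several times and job sizes are therefore dependent. This paper treats that situation and asks what the duplicated work costs the customers.

Our website has $N$ freelancers with different skills and speeds. Jobs are posted according to a Poisson process. A freelancer who becomes free picks at random one of the posted jobs he is able to do, without regard to whether others are working on it. A job is taken down when somebody finishes it, and all who were working on it pick again. The times $S_1,\ldots,S_N$ that the freelancers would need for one job may be equal, independent, or related in any other way. In contrast with \cite{RZ}, there is no impatience and no limit on the number of applicants.

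The website can be read as a redundancy system in which
\begin{itemize}
\item every job places a copy at each compatible server,
\item every server takes its copies in random order of service (ROS),
\item all copies of a job are cancelled when one of them is completed.
\end{itemize}
Anton et al.\ \cite{AAJV} proved that such a system is stable at all loads $\rho<1$ when each job goes to $d$ out of $N$ equal servers and the copies are exponential, either independent or identical. Their survey \cite{survey} conjectures that ROS loses no capacity for other compatibility and correlation structures either. The heavy-traffic limits for cancel-on-completion systems that we know from the literature are those of Cardinaels et al.\ \cite{CBL,CBL2}. They concern first-come-first-served servers and independent exponential copies, rest on the product form of Gardner et al.\ \cite{Gardner}, and give an exponential law under complete resource pooling. It is also known that independent, highly variable copies can increase throughput; see Koole and Righter \cite{KR} and Raaijmakers et al.\ \cite{RBB}.

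Under ROS with $Q$ jobs present, two freelancers meet on a job with probability of order $1/Q$. Competition is thus invisible in the fluid limit. Our results show that it nevertheless determines the behaviour near $\rho=1$, through a single number $\delta$. For statistically identical freelancers who can all do every job,
\[
\delta=N-(N-1)\,\frac{\ex (S_1-S_2)^2}{\ex S_1^2}.
\]
Assuming finite moments and complete resource pooling, we prove that the critically loaded system is positive recurrent if $\delta<0$, null recurrent if $0\le\delta\le2$, and transient if $\delta>2$. We also find the heavy-traffic limit of the steady state for every $\delta$. For $\delta>0$, Kingman's exponential law \cite{Kingman} is replaced by a Gamma law of shape $\delta$. For $\delta\le 0$, even the order $1/(1-\rho)$ is wrong, and for $\delta<-1$ the mean delay stays bounded as $\rho\uparrow1$.

The proof compares the number of jobs with a Bessel process of dimension $\delta$ with an added constant drift. The main step is to compute the mean work gained or lost through meetings of two freelancers. Their completion times need not become independent, for instance when sizes are lattice, so we do not use renewal limit theorems. We express the loss through overlaps of intervals and estimate it by Fourier transform, which works for every joint distribution. The other tools have a longer history. Lyapunov functions for drifts of order $1/x$ go back to Lamperti \cite{Lamperti}; see Menshikov et al.\ \cite{MPW}, and Denisov et al.\ \cite{DKW} for power tails. Correcting the queue length by residual times is as in Braverman et al.\ \cite{BDM}, and comparing generators through a Poisson equation is as in Gurvich \cite{Gurvich}. Bessel limits arise in polling systems by a different mechanism, see Coffman et al.\ \cite{CPR}. We leave open the cases of heavy-tailed sizes, of $N\to\infty$, and of customers who wait for several solutions.

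Section~\ref{sec:model} defines the stochastic model, and Section~\ref{sec:fluid} studies its fluid model. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:step} estimates the change of the system over a time step of moderate length, and Section~\ref{sec:lyap} turns these estimates into Lyapunov inequalities. Sections~\ref{sec:proof3}--\ref{sec:proof2} prove the theorems.

\paragraph{Notation} Vectors are boldface, $|\vc z|$ is the sum of the coordinates of a non-negative vector $\vc z$, $x^+:=\max\{x,0\}$, and $\ind$ denotes an indicator. We write $x\sim y$ if $x/y\to1$. The letters $C$ and $\kappa$ stand for large and small positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend neither on the state nor on the load $\rho$, which is kept in a compact subset of $(0,\infty)$. We fix a smooth non-increasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

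\section{Stochastic model} \label{sec:model}

\paragraph{Website with a service stage} The freelancers are numbered $1,\ldots,N$. The \emph{class} of a job is the set of freelancers who can do it. The classes form a family $\cC$ of non-empty sets that cover $\{1,\ldots,N\}$. Every job carries a size vector, whose $i$-th coordinate is the time freelancer $i$ would need for it. The size vectors are independent of each other and of the arrivals, and are distributed as $\vc S=(S_1,\ldots,S_N)$.

\begin{assumption} \label{ass:mom}
Each $S_i$ is a.s.\ positive and has finite moments of all orders.
\end{assumption}

Put
\[
\mu_i:=1/\ex S_i,\qquad \mu:=\sum_i\mu_i,\qquad m_{ij}:=\mu_i\mu_j\,\ex S_iS_j .
\]
Jobs of the classes $c\in\cC$ arrive in independent Poisson streams of rates $\rho\lambda_c$, where $\lambda_c>0$ and $\sum_c\lambda_c=\mu$. We call $\rho$ the load and write $\eps:=1-\rho$. The following is the complete resource pooling condition, as in \cite{CBL}.

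\begin{assumption} \label{ass:crp}
For every non-empty $\cT\subsetneq\cC$, we have $\sum_{c\in\cT}\lambda_c<\sum_{i\in\bigcup\cT}\mu_i$.
\end{assumption}

Both assumptions are in force throughout.

A free freelancer picks uniformly among all jobs on the page that he can do, including those in progress. If there are none, he idles until one arrives. He starts the job from scratch and works until he or a competitor finishes it. The job then leaves. When several events coincide, the finished jobs are removed first, and then the free freelancers pick independently, in the order of their numbers. Regarding the jobs that freelancer $i$ can do as the copies queued at server $i$ gives the redundancy system of the introduction.

Let $\vc Q(t)=(Q_c(t))_{c\in\cC}$ count the jobs on the page, and let $Q(t):=|\vc Q(t)|$. The Markov state $X(t)$ consists of $\vc Q(t)$ and, for each job in progress, its class, its size vector, who works on it and for how long they have done so. Let $T$ be the first time the page is empty. Unless another initial state is named, a job arrives to an empty page at time $0$, so that $T$ is a busy period.

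\paragraph{Dynamic equations} Call a pick \emph{fresh} if nobody is working on the chosen job yet, and a \emph{join} otherwise. Picks do not depend on the sizes of untouched jobs. We may therefore give each freelancer $i$ his own i.i.d.\ sequence $\vc S^{i,1},\vc S^{i,2},\ldots$ of copies of $\vc S$, and attach $\vc S^{i,l}$ to the job of his $l$-th fresh pick.

Let $R_i(t)$ be the time until the job of freelancer $i$ will be finished if nobody else joins it, with $R_i(t):=0$ if he is idle. Put $R(t):=\max_iR_i(t)$ and
\[
V(t):=(\text{number of untouched jobs at time }t)+\sum_i\mu_iR_i(t).
\]
Then $|V-Q|\le N+\mu R$. Departures do not change $V$. A fresh pick by $i$ of a job with size vector $\vc S$ changes it by $\mu_iS_i-1$. If $i$ joins a job on which only $j$ is working, with remaining time $R_j$, the change is
\begin{equation} \label{eq:jump}
(\mu_i+\mu_j)\min\{R_j,S_i\}-\mu_jR_j .
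\end{equation}
Any join changes $V$ by at most $\mu$ times the remaining time of the job. Hence
\begin{equation} \label{eq:dyn}
V(t)=V(0)-\eps\mu t+M(t)+J(t)+Y(t),
\end{equation}
where $J(t)$ is the sum of the changes at joins, $Y(t)$ is the sum of the idle times weighted by the $\mu_i$, and
\[
M(t):=A(t)-\rho\mu t+\sum_i\sum_{l\le F_i(t)}(\mu_iS_i^{i,l}-1).
\]
Here $A(t)$ counts the arrivals and $F_i(t)$ the fresh picks of $i$ in $(0,t]$. Each size vector is independent of all that precedes its fresh pick, so $M$ is a martingale with
\begin{equation} \label{eq:var}
\ex M(t)=0,\qquad \ex M(t)^2=\rho\mu t+\sum_i(m_{ii}-1)\,\ex F_i(t).
\end{equation}

\section{Fluid model} \label{sec:fluid}

For $\vc z\in[0,\infty)^{\cC}$, let
\[
y_i(\vc z):=\sum_{c\ni i}z_c,\qquad y_{ij}(\vc z):=\sum_{c\ni i,j}z_c,\qquad
\Phi_c(\vc z):=\lambda_c-\sum_{i\in c}\mu_i\frac{z_c}{y_i(\vc z)},
\]
with $0/0:=0$. The fluid model is the system $z_c'=\Phi_c(\vc z)-\eps\lambda_c$. It ignores joins. We need it only to identify the proportions in which the classes are present.

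\begin{proposition} \label{prop:fluid}
There is a unique $\vc z^*$ with positive coordinates such that $|\vc z^*|=1$ and $\vc\Phi(\vc z^*)=\vc 0$. Let $\langle\vc z,\vc u\rangle:=\sum_cz_cu_c/z_c^*$, let $\|\cdot\|$ be the corresponding norm, and let $P$ be the orthogonal projection with kernel $\real\vc z^*$. Then, for some $\kappa_0>0$ and all non-negative $\vc z\ne\vc 0$,
\begin{equation} \label{eq:fluidlyap}
\langle\vc z,\vc\Phi(\vc z)\rangle\le-\kappa_0\|P\vc z\|^2/|\vc z| .
\end{equation}
\end{proposition}

\begin{proof}
The function $\Psi(\vc u):=\sum_i\mu_i\ln\sum_{c\ni i}e^{u_c}-\sum_c\lambda_cu_c$ does not change when a constant is added to all $u_c$. Let $\min_cu_c=0$ and $\cT_t:=\{c\colon u_c>t\}$. By Assumption~\ref{ass:crp},
\[
\Psi(\vc u)\ge\sum_i\mu_i\max_{c\ni i}u_c-\sum_c\lambda_cu_c
=\int_0^\infty\Bigl(\sum_{i\in\bigcup\cT_t}\mu_i-\sum_{c\in\cT_t}\lambda_c\Bigr)dt\ge\kappa\max_cu_c .
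\]
So $\Psi$ has a minimiser $\vc u$. Taking $z_c^*$ proportional to $e^{u_c}$ gives $\vc\Phi(\vc z^*)=\vc0$.

For $i\in c$, put $b_{ic}:=\mu_iz_c^*/y_i(\vc z^*)$, so that $\sum_{i\in c}b_{ic}=\lambda_c$ and $\sum_{c\ni i}b_{ic}=\mu_i$. Put $\xi_c:=z_c/z_c^*$ and $\zeta_i:=y_i(\vc z)/y_i(\vc z^*)=\sum_{c\ni i}b_{ic}\xi_c/\mu_i$. Then
\begin{equation} \label{eq:xi}
\Phi_c(\vc z)=\sum_{i\in c}b_{ic}\Bigl(1-\frac{\xi_c}{\zeta_i}\Bigr),\qquad
\langle\vc z,\vc\Phi(\vc z)\rangle=-\sum_i\sum_{c\ni i}b_{ic}\frac{(\xi_c-\zeta_i)^2}{\zeta_i}.
\end{equation}
By Assumption~\ref{ass:crp}, $\cC$ cannot be split into two families with no freelancer in common. Hence the quadratic form $\sum b_{ic}(\xi_c-\zeta_i)^2$ vanishes exactly on $\real\vc z^*$, and it is at least $\kappa\|P\vc z\|^2$. As $\zeta_i\le C|\vc z|$, we get \eqref{eq:fluidlyap}, which also implies uniqueness.
\end{proof}

The function $\|\vc z\|^2$ is a relative of the quadratic Lyapunov function in \cite[Remark~1]{RZ}. Note that $P\vc z=\vc z-|\vc z|\vc z^*$ and $\|\vc z\|\ge|\vc z|$. If all $y_i(\vc z)$ are positive, then $\langle\vc z^*,\vc\Phi(\vc z)\rangle=\sum_c\Phi_c(\vc z)=0$.

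\section{Limit theorems} \label{sec:results}

Define
\[
w_{ij}:=\frac{y_{ij}(\vc z^*)}{y_i(\vc z^*)\,y_j(\vc z^*)},\qquad
\sigma^2:=\sum_i\mu_im_{ii},\qquad \theta:=\frac{\sigma^2}{2\mu},
\]
and
\begin{equation} \label{eq:delta}
\delta:=1+\frac1{\sigma^2}\sum_{i\ne j}w_{ij}\,\mu_i\,(2m_{ij}-m_{jj}),
\end{equation}
where the sum runs over ordered pairs. When $\vc Q=Q\vc z^*$, picks by $i$ and $j$ hit the same job with probability $w_{ij}/Q$.

We call the system \emph{positive recurrent} if $\ex T<\infty$, \emph{transient} if $\pr\{T=\infty\}>0$, and \emph{null recurrent} otherwise.

\begin{theorem} \label{th:rec}
For $\rho=1$, the system is positive recurrent if $\delta<0$, null recurrent if $0\le\delta\le2$, and transient if $\delta>2$. Whatever $\delta$ is, the system is positive recurrent for $\rho<1$ and transient for $\rho>1$.
\end{theorem}

The second sentence is a fluid-level fact. We include it to show that $\rho=1$ is the boundary of stability even when $\delta<0$.

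In the positive recurrent case, $\vc Q(\cdot)$ is regenerative and has a steady state $\vc Q^\rho$. We write $Q^\rho:=|\vc Q^\rho|$.

\begin{theorem} \label{th:ht}
Let $\rho\uparrow1$ and $\eps=1-\rho$.
\begin{itemize}
\item[(a)] If $\delta>0$, then $\eps\vc Q^\rho\Rightarrow\theta\,\Xi\,\vc z^*$, where $\Xi$ has density $x^{\delta-1}e^{-x}/\Gamma(\delta)$. All moments of $\eps Q^\rho$ converge. In particular, $\ex Q^\rho\sim\delta\theta/\eps$.
\item[(b)] If $\delta=0$, then $\ln(1+Q^\rho)/\ln(1/\eps)$ converges weakly to the uniform law on $[0,1]$, and $\ex Q^\rho\sim\theta/(\eps\ln(1/\eps))$.
\item[(c)] If $\delta<0$, then $Q^\rho$ converges in total variation to the steady state $Q^1$ at load one. For some $\alpha^*\in(0,\infty)$, we have $\pr\{Q^1>x\}\sim\alpha^*x^{\delta}/|\delta|$ as $x\to\infty$, and
\[
\ex Q^\rho\sim
\begin{cases}
\alpha^*\,\Gamma(1+\delta)\,(\theta/\eps)^{1+\delta},&-1<\delta<0,\\
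\alpha^*\ln(1/\eps),&\delta=-1,\\
\ex Q^1<\infty,&\delta<-1.
\end{cases}
\]
\end{itemize}
\end{theorem}

By Little's law, the mean time a job spends on the page is $\ex Q^\rho/(\rho\mu)$.

All three cases come from one estimate of the time a busy period spends at each level. For a function $g$ on $[1,\infty)$, put
\[
G_\eps(g):=\ex\int_0^Tg(Q(t))\,dt,\qquad
\pi_\eps(x):=x^{\delta-1}e^{-\eps x/\theta},\qquad
\pi_\eps[g]:=\int_1^\infty g(x)\pi_\eps(x)\,dx .
\]

\begin{theorem} \label{th:occ}
For all small $\eps>0$ there are numbers $\alpha_\eps$, bounded away from $0$ and $\infty$, with the following property. If $k\ge0$ and a continuously differentiable $g$ satisfies
\begin{equation} \label{eq:adm}
|g(x)|+x|g'(x)|\le x^{-\delta+1/16}(1+\eps x)^k,\qquad x\ge1,
\end{equation}
then
\begin{equation} \label{eq:occ}
\bigl|G_\eps(g)-\alpha_\eps\pi_\eps[g]\bigr|\le C,
\end{equation}
where $C$ may depend on $k$ but not on $g$ or $\eps$. If $\delta\le2$, then $\alpha_\eps$ has a limit $\alpha_0$ as $\eps\downarrow0$, and \eqref{eq:occ} also holds for $\eps=0$ and compactly supported $g$ satisfying \eqref{eq:adm}.
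\end{theorem}

\paragraph{When competition helps the customers} Suppose first that everybody can do every job, so that $w_{ij}=1$, and that the difficulty lies entirely in the job: $S_i=B/\mu_i$ for one random variable $B$. Then $\delta=N$ and $\theta=\ex B^2/2$. The limit is that of $N$ isolated $M/G/1$ queues at load $\rho$. Thus duplication uses up exactly the benefit of a common page, for all speeds and all laws of $B$ that we allow.

Next let $\vc S$ be exchangeable, with squared coefficient of variation $s$ and pairwise correlation $r$. Let each job be open to a uniformly chosen set of $d\ge2$ freelancers. Then Assumption~\ref{ass:crp} holds, $\vc z^*$ is uniform, and
\[
\delta=1+N\Bigl(1-\frac1d\Bigr)\frac{1-(1-2r)s}{1+s}.
\]
Competition improves on the classical value $\delta=1$ if and only if $(1-2r)s>1$. In that case $\delta<-1$ for all large $N$. For example, six freelancers with $d=6$, independent sizes and $s=3$ have $\delta=-3/2$. Their customers have a finite mean delay at load one, while at any higher load the system is transient.

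\section{Estimates over one step} \label{sec:step}

In this section the system starts from a fixed non-empty state. We write
\[
\vc z:=\vc Q(0),\qquad v:=|\vc z|,\qquad R:=R(0),\qquad n:=1+\sqrt v,\qquad\eta:=1/12,
\]
and $y_i:=y_i(\vc z)$, $y_{ij}:=y_{ij}(\vc z)$. We follow the system over the \emph{step} $[0,n]$. The symbol $O(v^{-\infty})$ means $O(v^{-p})$ for every $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(v^{-\infty})$. In proving such statements we may take $v$ large.

Let $\cG$ be generated by the arrivals and the sequences $\vc S^{i,l}$. Given $\cG$ and the earlier picks, each pick is still uniform. The $l$-th fresh pick of $i$ occupies him for at least $\min_jS^{i,l}_j$. Let $\nu_i$ be the number of these minima needed for their sum to exceed $n$, so that $F_i(n)\le\nu_i$. Put
\[
\Lambda:=A(n)+N\Bigl(N+\sum_i\nu_i\Bigr),\qquad Z:=\max\{S_j^{i,l}\colon i,j\le N,\ l\le\nu_i\}.
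\]
The step contains at most $\Lambda$ arrivals, at most $\Lambda$ picks and at most $\Lambda$ departures. For $t\le n$,
\begin{equation} \label{eq:crude}
\|\vc Q(t)-\vc z\|\le C\Lambda,\qquad R(t)\le\max\{R-t,Z\}.
\end{equation}
Chernoff bounds and Assumption~\ref{ass:mom} give $\ex\Lambda^p+\ex Z^p=O(n^p)$ for all $p\ge1$. They also show that, for a suitable $C_0$, the event
\[
\Omega_0:=\{\Lambda\le C_0n,\ Z\le v^\eta/2\}\in\cG
\]
holds w.o.p. For large $v$, we have $T>n$ on $\Omega_0$. We use the following consequence of the Cauchy--Schwarz inequality without further mention: if a random variable is bounded by a polynomial in $v,\Lambda,Z$, then an event of probability $O(v^{-\infty})$ contributes $O(v^{-\infty})$ to its mean.

\begin{lemma} \label{lem:fluid}
Let $R\le2v^\eta$. Then w.o.p.\ $F_i(n)=\mu_in+O(v^{1/3})$ for all $i$ with $y_i\ge v^{7/8}$, and
\begin{equation} \label{eq:euler}
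Q_c(n)-z_c=n\bigl(\Phi_c(\vc z)-\eps\lambda_c\bigr)+O(v^{1/3})\qquad\text{for all $c$ with $z_c\ge v^{7/8}$}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_i\ge v^{7/8}$ and work on $\Omega_0$. Then $i$ is never idle, and all remaining times are at most $2v^\eta$. Call a class scarce if $z_c\le v^{5/8}$. Given $\cG$ and the earlier picks, a pick of $i$ falls in a scarce class with probability $O(v^{-1/4})$. A pick of any freelancer joins a job of a non-scarce class with probability $O(v^{-5/8})$, since at most $N$ jobs are in progress. By comparison with a binomial variable, w.o.p.\ there are $O(v^{1/4})$ picks of these two kinds.

Every job that $i$ picks and shares during the step involves such a pick. So all but $O(v^{1/4})$ of his picks are fresh and occupy him for exactly his own size. Hence
\[
n=\sum_{l\le F_i(n)}S_i^{i,l}+O(v^{1/4+\eta}).
\]
By Assumption~\ref{ass:mom} and the Marcinkiewicz--Zygmund inequality, the first $C_0n$ partial sums of the $S_i^{i,l}$ are w.o.p.\ within $v^{1/3}$ of their means. So both $F_i(n)$ and the number of all picks of $i$ equal $\mu_in+O(v^{1/3})$.

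Each pick of $i$ falls in a class $c\ni i$ with conditional probability $z_c/y_i+O(v^{-3/8})$. By Azuma's inequality, w.o.p.\ he makes $n\mu_iz_c/y_i+O(v^{1/3})$ fresh picks in that class. Up to an error of at most $N$, $Q_c(n)-z_c$ is the number of arrivals minus the number of fresh picks in class $c$. This gives \eqref{eq:euler}.
\end{proof}

We turn to the cost of joins. In view of \eqref{eq:jump}, define for $i\ne j$ and $t\ge0$
\[
q_{ij}(t):=\ex\bigl[(\mu_i+\mu_j)\min\{(S_j-t)^+,S_i\}-\mu_j(S_j-t)^+\bigr],\qquad q_{ij}(-t):=q_{ji}(t).
\]
The two definitions agree at $t=0$. The \emph{free schedule} of freelancer $i$ is the renewal sequence $R_i(0),\ R_i(0)+S_i^{i,1},\ R_i(0)+S_i^{i,1}+S_i^{i,2},\ldots$ Let $U_i$ be the mean counting measure of its points in $[0,n]$.

\begin{lemma} \label{lem:pair}
If $R\le n$ and $i\neq j$, then
\[
\iint q_{ij}(s-t)\,U_i(ds)\,U_j(dt)=n\beta_{ij}+O(R+\sqrt n),
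\]
where $\beta_{ij}:=(\mu_i+\mu_j)m_{ij}-(\mu_im_{jj}+\mu_jm_{ii})/2$.
\end{lemma}

\begin{proof}
Take $(i,j)=(1,2)$, and let Leb denote length. We have $q_{12}=(\mu_1+\mu_2)h_1-h_2$, where
\[
h_1(t):=\ex\,\mathrm{Leb}\bigl([0,S_2]\cap[t,t+S_1]\bigr),\qquad
h_2(t):=\begin{cases}\mu_2\ex(S_2-t)^+,&t\ge0,\\ \mu_1\ex(S_1+t)^+,&t\le0.\end{cases}
\]
Since $\int h_1=\ex S_1S_2$ and $\int h_2=(\mu_1\ex S_1^2+\mu_2\ex S_2^2)/2$, we get $\mu_1\mu_2\int q_{12}=\beta_{12}$.

Define $h_0$ like $h_1$, but with $S_1$ and $S_2$ made independent. Then $\mu_1\mu_2\int h_0=1$. Let $T_i$ be the first point of the $i$-th free schedule beyond $n$. The intervals between consecutive points tile $[R_i(0),T_i]$, and the two schedules are independent. Adding up the overlaps of these intervals gives
\[
\iint h_0(s-t)\,U_1(ds)U_2(dt)=\ex\min\{T_1,T_2\}-\max\{R_1(0),R_2(0)\}=n+O(1+R).
\]
Here we used that $U_i$ gives mass at most $C$ to every unit interval, so that $\ex T_i-n=\int\ex(S_i-n+s)^+U_i(ds)\le C$. It remains to show that $h:=q_{12}-\beta_{12}h_0$ contributes $O(\sqrt n)$.

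Let a hat denote the Fourier transform with kernel $e^{\mathrm i\omega t}$, and let $\psi_i(\omega):=1-\ex e^{\mathrm i\omega S_i}$. Telescoping along the schedule gives $\psi_i\widehat U_i=e^{\mathrm i\omega R_i(0)}-\ex e^{\mathrm i\omega T_i}$. Thus
\begin{equation} \label{eq:U}
|\psi_i\widehat U_i|\le2,\qquad|\widehat U_i|\le Cn .
\end{equation}
Direct integration gives
\[
\widehat h_1(\omega)=\omega^{-2}\,\ex(1-e^{\mathrm i\omega S_2})(1-e^{-\mathrm i\omega S_1}),\qquad
\widehat h_2(\omega)=\omega^{-2}\bigl(\mu_2\psi_2+\mu_1\overline{\psi_1}\bigr),
\]
and $\widehat h_0=\omega^{-2}\psi_2\overline{\psi_1}$. Now $\ex|1-e^{\mathrm i\omega S_i}|^2=2\operatorname{Re}\psi_i$. So, whatever the dependence between $S_1$ and $S_2$,
\begin{equation} \label{eq:h}
|\widehat h(\omega)|\le C\omega^{-2}(|\psi_1|+|\psi_2|).
\end{equation}
Also $|\widehat h(\omega)|\le C|\omega|$, because $\int h=0$ and $\int|t\,h(t)|\,dt<\infty$. The function $h$ is continuous and $\widehat h$ is integrable. By Fourier inversion, the contribution of $h$ is at most $\int|\widehat h\,\widehat U_1\widehat U_2|\,d\omega$ in absolute value.

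Choose $\omega_0>0$ such that $|\psi_i(\omega)|\ge\kappa|\omega|$ for $|\omega|\le\omega_0$. On this range the integrand is at most $C|\omega|\min\{n,1/|\omega|\}^2$, which integrates to $O(\ln n)$. For $|\omega|>\omega_0$, \eqref{eq:U} and \eqref{eq:h} bound the integrand by $C(|\widehat U_1|+|\widehat U_2|)/(1+\omega^2)$. This integrates to $O(\sqrt n)$ by the Cauchy--Schwarz inequality, because
\[
\int\frac{|\widehat U_i(\omega)|^2}{1+\omega^2}\,d\omega=\pi\iint e^{-|s-t|}\,U_i(ds)U_i(dt)\le Cn. \qedhere
\]
\end{proof}

\begin{lemma} \label{lem:mom}
Let $0\le\eps\le1/2$, $R\le2v^\eta$, and $z_c\ge vz_c^*/2$ for all $c$. Then $\Delta:=V(n)-V(0)$ satisfies
\begin{align*}
\ex\Delta&=-\eps\mu n+\frac nv\Bigl(\frac{\sigma^2(\delta-1)}2+O\bigl(v^{-1/4}+\|P\vc z\|/v\bigr)\Bigr),\\
\ex\Delta^2&=\sigma^2n+O(v^{1/3}+\eps n^2).
\end{align*}
\end{lemma}

\begin{proof}
We may take $v$ large. On $\Omega_0$, nobody idles, so $Y(n)=0$, and every join changes $V$ by $O(v^\eta)$. Given $\cG$, on $\Omega_0$ the number of joins is dominated by a binomial variable with $O(n)$ trials and success probability $O(1/v)$. Hence $\ex J(n)^2=O(1)$. The formula for $\ex\Delta^2$ now follows from \eqref{eq:dyn}, \eqref{eq:var} and Lemma~\ref{lem:fluid}.

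For $\ex\Delta$ we have to find $\ex J(n)$. Joins other than the first contribute $O(v^\eta n^2/v^2)$. Up to and including the first join, all picks happen at the points of the free schedules. On average $O(v^\eta)$ of these points lie in $[0,R]$. So a first join to a job that was in progress at time $0$ contributes $O(v^{2\eta-1})$.

Now condition on $\cG$ and stay on $\Omega_0$. Consider the $l$-th point $t$ of the schedule of $j$ and a later point $s\le n$ of the schedule of $i\ne j$, with $s<t+S_j^{j,l}$. Ties are ordered by the numbers of the freelancers. There are $O(n)$ such pairs. The first join consists of $i$ joining at time $s$ the job that $j$ picked at time $t$ exactly when three things happen:
\begin{itemize}
\item no earlier join occurs, which fails with probability $O(n/v)$;
\item $j$ picks a job that $i$ can do, which has conditional probability $y_{ij}/y_j+O(n/v)$;
\item $i$ then picks this job, which has conditional probability $(1+O(n/v))/y_i$.
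\end{itemize}
So this event has probability $y_{ij}/(y_iy_j)+O(n/v^2)$. The error terms contribute $O(v^\eta n^2/v^2)$ in total.

The change of $V$ at this join is \eqref{eq:jump} with $R_j=t+S_j^{j,l}-s$ and $S_i=S_i^{j,l}$. Sum these changes over the pairs, remove the restriction to $\Omega_0$, and take the mean. As $\vc S^{j,l}$ is independent of $(s,t)$, we obtain
\[
\ex J(n)=\sum_{i<j}\frac{y_{ij}}{y_iy_j}\iint q_{ij}(s-t)\,U_i(ds)U_j(dt)+O(v^{2\eta-1}).
\]
Finally, $v\,y_{ij}/(y_iy_j)=w_{ij}+O(\|P\vc z\|/v)$, and $\sum_{i<j}w_{ij}\beta_{ij}=\sigma^2(\delta-1)/2$ by \eqref{eq:delta}. Lemma~\ref{lem:pair} and \eqref{eq:dyn} complete the proof.
\end{proof}

\section{Lyapunov functions} \label{sec:lyap}

From now on $\vc z,v,R,n$ and $V$ are regarded as functions of the state. We cut the busy period into consecutive steps, each of the length $n$ determined by its initial state, and stop at $T$. The states at the ends of the steps form a Markov chain $X_0,X_1,\ldots$ that is absorbed in the empty state. The symbol $\steps$ denotes the sum over the non-empty $X_l$. The drift of a function $F$ at a non-empty state $X$ is
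\[
\cD F(X):=\ex_XF(X(n\wedge T))-F(X).
\]
All our functions $F$ are bounded by polynomials in $v+R$, so $\ex|F(X_l)|<\infty$ for all $l$, and $\ex|F(X_0)|\le C$. A \emph{small set} is a set of the form $\cK=\{v+R\le K\}$.

\begin{lemma} \label{lem:small}
(i) For each small set $\cK$, the mean number of steps that start in $\cK$ is bounded, uniformly in the initial state.

(ii) There is $t_0>0$ with the following property. For each large $L$, with probability at least $\kappa=\kappa(L)$, we have $T>t_0$, $R(t_0)\le Q(t_0)^\eta$ and $Q_c(t_0)=\lceil Lz_c^*\rceil$ for all $c$.
\end{lemma}

\begin{proof}
Choose $t_0$ such that $\vc S\in(t_0,1/t_0)^N$ with positive probability. Start in $\cK$. If no job arrives for a time $K(K+1/t_0)$ and the untouched jobs get size vectors in this cube, the page empties within that time. This has probability at least $\kappa$, and $n\ge1$, so (i) follows by geometric trials. For (ii), require that the first job and the next vector of each freelancer lie in the cube, so that nothing is finished by time $t_0$, and prescribe the numbers of arrivals in $(0,t_0]$.
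\end{proof}

We call the states in (ii) \emph{launch states}. Summing drifts and using (i), we get, for non-negative $F$ and $F_1$,
\begin{equation} \label{eq:foster}
\cD F\le-F_1+C\ind_\cK\quad\Longrightarrow\quad\ex\steps F_1\le C\ \text{ and }\ \sup_l\ex F(X_l)\le C.
\end{equation}

Lemma~\ref{lem:mom} is useful only near the ray through $\vc z^*$ and when no remaining time is long. We next build a function that pays for the steps from all other states. Fix $a\in(0,1)$ so small that $\|P\vc z\|\le a\|\vc z\|$ implies $z_c\ge|\vc z|z_c^*/2$ for all $c$. For $\eps\ge0$ and a constant $H\ge1$, put
\[
D(\vc z):=\min\{\|P\vc z\|,a\|\vc z\|\},\qquad \tau(v):=H(v^{7/8}+\eps v),
\]
\[
W_1:=(D(\vc z)-\tau(v))^+,\qquad W_2:=(R-v^\eta)^+ .
\]
Note that $\|P\vc z\|\le D(\vc z)/a$. A state is \emph{good} if $R\le2v^\eta$ and $D(\vc z)\le2\tau(v)$, and \emph{bad} otherwise.

\begin{lemma} \label{lem:pen}
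One can choose $H$ and $\eps_0>0$ so that the following holds. For every $p\ge1$ there are $p_1,p_2$ such that, for $0\le\eps\le\eps_0$, the function $\Pi:=W_1^{p_1+1}+W_2^{p_2+1}$ satisfies
\[
\cD\Pi\le-(v+R)^p\,\ind\{\textup{bad}\}+Cv^{-p}.
\]
\end{lemma}

\begin{proof}
Stopping at $T$ can only decrease $W_1$ and $W_2$, so we ignore it. By \eqref{eq:crude} and $n\ge1+v^\eta$, we have $W_2(n)\le\max\{(W_2-1)^+,(Z-Q(n)^\eta)^+\}$. So, in every state and for every $p_2\ge0$,
\begin{equation} \label{eq:W2}
\cD W_2^{p_2+1}\le-W_2^{p_2}\,\ind\{W_2\ge1\}+O(v^{-\infty}).
\end{equation}

Let $R\le2v^\eta$. We claim that w.o.p.\ $W_1(n)\le(W_1-1)^+$. If $D:=D(\vc z)<\tau(v)/2$, then $W_1(n)=0$ on $\Omega_0$, because $n=o(\tau(v))$. So let $D\ge\tau(v)/2$. We use the inequality
\[
\|\vc x+\vc u\|\le\|\vc x\|+\langle\vc x,\vc u\rangle/\|\vc x\|+\|\vc u\|^2/(2\|\vc x\|).
\]
Take $\vc x=\vc z$ and $\vc u=\vc Q(n)-\vc z$. The classes with $z_c<v^{7/8}$ contribute $O(v^{7/8}n)$ to the inner product. So \eqref{eq:euler} and \eqref{eq:fluidlyap} give, w.o.p.\ and for any $\vc z$,
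\begin{equation} \label{eq:norm}
\|\vc Q(n)\|\le\|\vc z\|-\kappa_0n\frac{\|P\vc z\|^2}{v\|\vc z\|}-\kappa\eps n+Cv^{3/8}.
\end{equation}
If $\|P\vc z\|\le a\|\vc z\|$, then \eqref{eq:euler} holds for all classes and $\sum_c\Phi_c(\vc z)=0$. Applying the same inequality to $P\vc z$ and $P\vc u$, we get w.o.p.
\[
\|P\vc Q(n)\|\le D-\kappa_0nD/v+C(\eps n+v^{1/3}),\qquad|Q(n)-v|\le C(\eps n+v^{1/3}).
\]
If $\|P\vc z\|>a\|\vc z\|$, we use \eqref{eq:norm} and $D\ge av$. Observe that $\eps+v^{-1/8}\le2D/(Hv)$. In both cases, therefore,
\[
D(\vc Q(n))\le D-(\kappa_0a^2-C/H)\,nD/v,\qquad|Q(n)-v|\le CnD/v,
\]
with $C$ independent of $H$. The second bound gives
\[
|\tau(Q(n))-\tau(v)|\le CH(\eps+v^{-1/8})\,nD/v .
\]
Choose first $H$ large and then $\eps_0$ small. For large $v$, the difference $D-\tau$ then decreases by at least $\kappa_0a^2nD/(2v)\ge1$. This proves the claim. Consequently \eqref{eq:W2} holds with $W_1,p_1$ in place of $W_2,p_2$ whenever $R\le2v^\eta$.

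Take $p_1:=2p$ and $p_2:=(p_1+2)/\eta$. In a good state, $\cD\Pi\le O(v^{-\infty})$. In a bad state with $R\le2v^\eta$, we have $W_1\ge v^{7/8}$, so $\cD\Pi\le-v^{7p/4}+O(v^{-\infty})$. If $R>2v^\eta$, then $W_2\ge1$ and $v+R\le3W_2^{1/\eta}$, while $\ex W_1(n)^{p_1+1}\le Cv^{p_1+1}$. Hence $\cD\Pi\le-\kappa(v+R)^{p_1+2}+Cv^{p_1+1}$. In each case the assertion follows.
\end{proof}

We fix $H$, and decrease $\eps_0$ so that good states with large $v$ satisfy the conditions of Lemma~\ref{lem:mom}. Note that $\Pi=0$ in launch states with large $L$. Introduce the generator of a Bessel process with drift,
\[
\cL f(x):=\frac{\sigma^2}2\Bigl(f''(x)+\Bigl(\frac{\delta-1}x-\frac\eps\theta\Bigr)f'(x)\Bigr)=\frac{\sigma^2}{2\pi_\eps(x)}\,(\pi_\eps f')'(x).
\]
All test functions $f$ below vanish on $[0,1]$ and are three times continuously differentiable on $[1,\infty)$. We specify them by their derivatives.

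\begin{proposition} \label{prop:gen}
Fix $s\in\real$, $k\ge0$ and $C_1$, and let $\varphi(x):=x^s(1+\eps x)^k$. There are a constant $C$ and a positive multiple $\Pi$ of a function from Lemma~\ref{lem:pen} with the following property. If $0\le\eps\le\eps_0$ and $|f^{(j)}(x)|\le C_1x^{2-j}\varphi(x)$ for $j=1,2,3$ and $x\ge1$, then in every non-empty state
\begin{equation} \label{eq:gen}
\bigl|\cD f(V)-n\,\cL f(v)\bigr|+(R-2v^\eta)^+\le-\cD\Pi+Cn\,v^{-1/8}(1+\eps v)\varphi(v).
\end{equation}
\end{proposition}

\begin{proof}
Consider a good state with large $v$. Then $V(0)=v+O(v^\eta)$, and $\Delta=O(n)$ on $\Omega_0$. By Taylor's formula,
\[
\cD f(V)=\bigl(f'(v)+O(v^\eta\varphi(v))\bigr)\ex\Delta+\tfrac12\bigl(f''(v)+O(n\varphi(v)/v)\bigr)\ex\Delta^2+O(v^{-\infty}).
\]
Insert Lemma~\ref{lem:mom} and the bound $\|P\vc z\|/v\le C(v^{-1/8}+\eps)$. As $\mu=\sigma^2/(2\theta)$, this shows that the left side of \eqref{eq:gen} is $O(nv^{-1/8}(1+\eps v)\varphi(v))$. The same is trivially true in good states with bounded $v$.

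In a bad state, \eqref{eq:crude} bounds the left side by $C_2(v+R)^p$, where $p:=|s|+k+2$. Let $\Pi$ be $C_2$ times the function of Lemma~\ref{lem:pen} for this $p$. Then $-\cD\Pi$ covers the bad states, and the remainder $O(v^{-p})$ is absorbed in the last term of \eqref{eq:gen}.
\end{proof}

We mostly apply \eqref{eq:gen} to functions for which $n|\cL f(v)|$ dominates the last term for large $v$. For bounded $v$ and large $R$, the term $(R-2v^\eta)^+$ dominates both. The remaining states lie in a small set.

The step analogue of $G_\eps$ is $\wG_\eps(g):=\ex\steps n\,g(v)$.

\begin{lemma} \label{lem:upper}
Let $0\le\eps\le\eps_0$.

(i) If $\varphi(x)=x^{-\delta-\gamma}(1+\eps x)^k$ with $\gamma>0$, $k\ge0$, then $\wG_\eps(\varphi)+G_\eps(\varphi)\le C$.

(ii) For every $p$, we have $\ex\steps(v+R)^p\,\ind\{\textup{bad}\}\le C$.

(iii) If $g$ satisfies \eqref{eq:adm} and $\eps>0$, then $|G_\eps(g)-\wG_\eps(g)|\le C$.

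(iv) If $\eps=0$ and $\delta\le2$, then $T<\infty$ a.s.
\end{lemma}

\begin{proof}
In (i) we may assume $k\ge1$. Let $f'(x)=x^{1-\delta-\gamma}(2\theta k+\eps x)^k$. Then
\[
\cL f(x)=\frac{\sigma^2f'(x)}{2x}\Bigl(-\gamma+\frac{k\eps x}{2\theta k+\eps x}-\frac{\eps x}\theta\Bigr)\le-\kappa(1+\eps x)\varphi(x).
\]
By \eqref{eq:gen}, $\cD(f(V)+\Pi)\le-\kappa n\varphi(v)+C\ind_\cK$ for a small set $\cK$. So $\wG_\eps(\varphi)\le C$ by \eqref{eq:foster}. Summing the inequality of Lemma~\ref{lem:pen}, with $p>\delta$, now gives (ii).

Next let $\varphi$ be any weight as in Proposition~\ref{prop:gen}, and let $|g|+x|g'|\le C\varphi$. By \eqref{eq:crude}, in every non-empty state,
\[
\Bigl|\ex_X\int_0^{n\wedge T}g(Q(t))\,dt-n\,g(v)\Bigr|\le Cn\,v^{-1/2}\varphi(v).
\]
Summing over the steps gives the rest of (i), and (iii). The quantities in (iii) are finite because, for $\eps>0$, (i) covers all polynomials.

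For (iv), let $f'(x)=1/(x\ln(ex))$ and $\varphi(x)=x^{-2}$. As $\delta\le2$, we have $\cL f(x)\le-\kappa(x\ln(ex))^{-2}$. By \eqref{eq:gen}, $\cD(f(V)+\Pi)\le C\ind_\cK$. By \eqref{eq:foster} and Fatou's lemma, $\liminf_lf(V(X_l))<\infty$ a.s. Since $f(V)\to\infty$ as $v+R\to\infty$, the chain is in some small set infinitely often. By Lemma~\ref{lem:small}(i), it must be absorbed.
\end{proof}

\section{Proof of Theorem~\ref{th:occ}} \label{sec:proof3}

\paragraph{The estimate} Let $0<\eps\le\eps_0$, let $g$ satisfy \eqref{eq:adm}, and denote the right side of \eqref{eq:adm} by $\varphi(x)$. Suppose first that $\pi_\eps[g]=0$. The equation $\cL f=g$ is solved by
\[
f'(x)=\frac2{\sigma^2\pi_\eps(x)}\int_1^xg(u)\pi_\eps(u)\,du=-\frac2{\sigma^2\pi_\eps(x)}\int_x^\infty g(u)\pi_\eps(u)\,du .
\]
The integrand is at most $u^{-15/16}(1+\eps u)^ke^{-\eps u/\theta}$ in absolute value. Using the first form for $\eps x\le1$ and the second for $\eps x>1$, we get $|f'(x)|\le Cx\varphi(x)$. The equation itself then gives $|f''|+x|f'''|\le C(1+\eps x)^2\varphi$. Summing \eqref{eq:gen} over the steps, we obtain
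\[
|\wG_\eps(g)|\le\ex|f(V(X_0))|+\ex\Pi(X_0)+C\,\wG_\eps\bigl(x^{-\delta-1/16}(1+\eps x)^{k+3}\bigr)\le C .
\]
Here the boundary term $\ex f(V(X_l))$ vanishes as $l\to\infty$. Indeed, $\eps>0$ and Lemma~\ref{lem:upper}(i),(ii) give $\ex\steps(v+R)^p<\infty$ for all $p$. By Lemma~\ref{lem:upper}(iii), $|G_\eps(g)|\le C$.

For general $g$, put $g_*(x):=x^{-\delta+1/16}$ and
\[
\alpha_\eps:=G_\eps(g_*)/\pi_\eps[g_*].
\]
We have $\pi_\eps[g_*]\ge\kappa\eps^{-1/16}$ and $|\pi_\eps[g]|\le C\eps^{-1/16}$. So the function $g-g_*\pi_\eps[g]/\pi_\eps[g_*]$ satisfies \eqref{eq:adm} up to a constant factor, and the first case yields \eqref{eq:occ}. Taking $g(x)=x^{-\delta-1}$ and using Lemma~\ref{lem:upper}(i), we see that $\alpha_\eps\le C$.

\paragraph{Lower bound on $\alpha_\eps$} Let $\gamma:=1/32$, let $\ell$ be large, and let $0<\eps\le\theta\gamma/(2\ell)$. No constant in this paragraph depends on $\ell$. Take
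\[
f'(x)=x^{1-\delta+\gamma}\chi(x/\ell),\qquad\varphi(x)=x^{-\delta+\gamma}.
\]
Then $f$ is bounded and non-decreasing. We have $\cL f\ge\sigma^2\gamma\varphi/4$ on $[1,\ell]$, $|\cL f|\le C\varphi$ on $[\ell,2\ell]$, and $\cL f=0$ beyond $2\ell$. By \eqref{eq:gen}, there is a small set $\cK$, independent of $\ell$, outside which
\[
\cD(f(V)-\Pi)\ge-Cn\,g_\ell(v)\,\ind\{v>\ell\}\ge-C\,\ex_X\int_0^{n\wedge T}g_\ell(Q(t))\,dt,
\]
where
\[
g_\ell(x):=\ell^{1/8}x^{-\delta+\gamma-1/8}(1+\eps x)\bigl(1-\chi(4x/\ell)\bigr).
\]
The second inequality holds because $Q(t)\in[v/2,2v]$ during the step on $\Omega_0$.

Let $K_1\ge1$ bound $V$ on $\cK$. Fix $L$ so large that launch states have $\Pi=0$ and $V\ge K_1+1$. Start the chain from a launch state $X$ and sum the drifts until it enters $\cK$, which it does a.s. For $\ell\ge K_1+1$, this gives
\[
\kappa\le f(K_1+1)-f(K_1)\le C\,\ex_X\int_0^Tg_\ell(Q(t))\,dt .
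\]
By Lemma~\ref{lem:small}(ii) and the Markov property, $G_\eps(g_\ell)\ge\kappa$.

On the other hand, $\ell^{1/32}g_\ell$ satisfies \eqref{eq:adm} up to a constant factor, and $\pi_\eps[g_\ell]\le C\ell^{1/32}$. So \eqref{eq:occ} gives
\[
\kappa\le C\alpha_\eps\ell^{1/32}+C\ell^{-1/32}.
\]
Fixing $\ell$ large enough, we conclude that $\alpha_\eps$ is bounded away from zero for small $\eps$.

\paragraph{The limit $\eps\downarrow0$} Let $\delta\le2$. We first show that, for each positive integer $x$,
\begin{equation} \label{eq:cont}
G_\eps(\ind_{\{x\}})\to G_0(\ind_{\{x\}})\qquad\text{as }\eps\downarrow0 .
\end{equation}
By thinning the arrivals, we couple the systems with loads $1-\eps$ and $1$ so that they agree on $[0,t]$ with probability at least $1-\eps\mu t$. It therefore suffices to show that the mean time spent at level $x$ between $t$ and $T$ is small when $t$ is large and $\eps\ge0$ is small.

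By \eqref{eq:crude}, a step spends on average a time $O(v^{-\infty})$ at level $x$. A good state outside $\cK=\{v+R\le K\}$ has $v\ge K/3$. So, by Lemma~\ref{lem:upper}(i),(ii), the steps that start outside $\cK$ contribute at most $C/K$. By Lemma~\ref{lem:small}(i), the steps that start in $\cK$ and end after $t$ contribute at most $C(K)\,\pr\{T>t-1-\sqrt K\}$. By the coupling and Lemma~\ref{lem:upper}(iv), this probability vanishes as first $\eps\downarrow0$ and then $t\to\infty$. Letting $K\to\infty$ proves \eqref{eq:cont}.

Now apply \eqref{eq:occ} to $g(x)=x^{-\delta}\chi(x/\ell)$, for which $\pi_0[g]\ge\ln\ell$. By \eqref{eq:cont}, all limit points of $\alpha_\eps$ lie within $C/\ln\ell$ of $G_0(g)/\pi_0[g]$. As $\ell$ is arbitrary, $\alpha_\eps$ converges. For compactly supported $g$, we may then let $\eps\downarrow0$ in \eqref{eq:occ}. \qed

\section{Proof of Theorem~\ref{th:rec}} \label{sec:proof1}

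\paragraph{Critical load} If $\delta<0$, Lemma~\ref{lem:upper}(i) with $\gamma=-\delta$ gives $\ex T=G_0(1)<\infty$.

If $0\le\delta\le2$, then $T<\infty$ a.s.\ by Lemma~\ref{lem:upper}(iv). Theorem~\ref{th:occ} with $g(x)=x^{-\delta}\chi(x/\ell)\le1$ gives $\ex T\ge\alpha_0\ln\ell-C$ for all $\ell$. Hence $\ex T=\infty$.

If $\delta>2$, take $f'(x)=x^{-\delta/2}$ and $\varphi(x)=x^{-1-\delta/2}$. Then $f$ is bounded and strictly increasing on $[1,\infty)$, and $\cL f=\sigma^2(\delta-2)\varphi/4$. By \eqref{eq:gen}, $f(V)-\Pi$ is a submartingale until the chain enters some small set $\cK$. It is bounded above. In a launch state with large $L$, it exceeds $\sup_\cK f(V)$. By optional stopping, the chain started there avoids $\cK$, and hence the empty state, with positive probability. Lemma~\ref{lem:small}(ii) gives transience.

\paragraph{Other loads} Here constants may depend on $\rho$. Let $\rho<1$ and $F:=\|\vc z\|+W_2^{1+1/\eta}$. The bounds \eqref{eq:W2} and \eqref{eq:norm} did not require $\eps$ to be small. If $R\le2v^\eta$, they give $\cD F\le-\kappa n+Cv^{3/8}$. If $R>2v^\eta$, then \eqref{eq:crude} and \eqref{eq:W2} give $\cD F\le Cn-(v+R)/3$. So $\cD F\le-\kappa n+C\ind_\cK$, and $\ex T<\infty$ by \eqref{eq:foster}.

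Let $\rho>1$, and put $\underline\xi:=\min_c\xi_c$ in the notation of \eqref{eq:xi}. Suppose that $R\le2v^\eta$ and $\underline\xi\ge\kappa_1v$, where $\kappa_1>0$ is fixed and $v$ is large. As $\zeta_i\ge\underline\xi$, \eqref{eq:xi} and \eqref{eq:euler} give w.o.p.
\[
\frac{Q_c(n)}{z_c^*}\ge\xi_c\Bigl(1-\frac{n\lambda_c}{z_c^*\underline\xi}\Bigr)+\frac{n\rho\lambda_c}{z_c^*}-Cv^{1/3}\ge\underline\xi+\kappa_2n\qquad\text{for all }c,
\]
with $\kappa_2>0$ independent of $\kappa_1$. Also $Q(n)\le v+C_0n$, $R(n)\le v^\eta/2$ and $T>n$ w.o.p. With $\kappa_1:=\min\{1/2,\kappa_2/C_0\}$, the next state satisfies the same hypotheses. After $l$ such steps, $v\ge\underline\xi\ge L+\kappa_2l$ if we begin in a launch state. For large $L$, the probabilities that a step fails sum to less than one. Hence $\pr\{T=\infty\}>0$. \qed

\section{Proof of Theorem~\ref{th:ht}} \label{sec:proof2}

An idle period of the website has mean $1/(\rho\mu)$. So, for $g\ge0$ with $g(0)=0$,
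\begin{equation} \label{eq:cycle}
\ex g(Q^\rho)=\frac{G_\eps(g)}{G_\eps(1)+1/(\rho\mu)},
\end{equation}
and likewise for functions of $\vc Q^\rho$.

Let $p\ge0$. The function $x^p$, divided by $C(1+\eps^{1/16-p-\delta})$, satisfies \eqref{eq:adm} for a suitable $k$. Theorem~\ref{th:occ} therefore gives the first two lines of
\begin{equation} \label{eq:powers}
G_\eps(x^p)\sim
\begin{cases}
\alpha_\eps\,\Gamma(p+\delta)\,(\theta/\eps)^{p+\delta},&p+\delta>0,\\
\alpha_\eps\ln(1/\eps),&p+\delta=0,\\
G_0(x^p)<\infty,&p+\delta<0.
\end{cases}
\end{equation}
The third line follows from \eqref{eq:cont}, with uniform integrability supplied by Lemma~\ref{lem:upper}(i).

\paragraph{Proof of (a)} By \eqref{eq:cycle} and \eqref{eq:powers}, $\ex(\eps Q^\rho)^p\to\theta^p\,\Gamma(p+\delta)/\Gamma(\delta)$ for all $p>0$. The Gamma law is determined by its moments, so $\eps Q^\rho\Rightarrow\theta\,\Xi$.

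It remains to show that $\eps\,\ex\|P\vc Q^\rho\|\to0$. By \eqref{eq:crude}, the mean of $\int\|P\vc Q(t)\|\,dt$ over a step is at most $Cn(v^{7/8}+\eps v)$ from a good state, and at most $Cv^2$ from a bad one. The bad steps and the steps with bounded $v$ contribute $O(1)$ in total, by Lemma~\ref{lem:upper}. In the other steps $Q(t)\ge v/2$ throughout, with probability at least $1/2$. Hence
\[
\ex\int_0^T\|P\vc Q(t)\|\,dt\le C+C\,G_\eps(x^{7/8}+\eps x).
\]
By \eqref{eq:cycle} and \eqref{eq:powers}, $\ex\|P\vc Q^\rho\|=O(\eps^{-7/8})$.

\paragraph{Proof of (b)} The mean is given by \eqref{eq:cycle} and \eqref{eq:powers}. Let $\ell=\eps^{-s}$ with $0<s<1$. The indicator of $[1,\ell]$ lies between $\chi(2x/\ell)$ and $\chi(x/\ell)$. By \eqref{eq:occ}, $G_\eps$ of either function is $\alpha_\eps s\ln(1/\eps)+O(1)$. As $G_\eps(1)\sim\alpha_\eps\ln(1/\eps)$, we get $\pr\{Q^\rho\le\eps^{-s}\}\to s$.

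\paragraph{Proof of (c)} By \eqref{eq:cont}, \eqref{eq:cycle} and $G_\eps(1)\to G_0(1)$, all point probabilities of $Q^\rho$ converge to those of $Q^1$. This implies convergence in total variation. With
\[
\alpha^*:=\alpha_0/(G_0(1)+1/\mu),
\]
the formulas for the mean follow from \eqref{eq:powers}.

For the tail, let $\psi$ be smooth and non-decreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[2,\infty)$. For all $\ell,\ell'\ge2$, the function $\ell^{-\delta+1/16}\psi(x/\ell)\chi(x/\ell')$ satisfies \eqref{eq:adm} up to a factor that does not depend on $\ell$ or $\ell'$. Apply \eqref{eq:occ} with $\eps=0$ and let $\ell'\to\infty$. This gives
\[
G_0\bigl(\psi(\cdot/\ell)\bigr)=\alpha_0\,\ell^\delta\int_0^\infty\psi(u)u^{\delta-1}du+O(\ell^{\delta-1/16}).
\]
Approximating the indicator of $(1,\infty)$ from above and below by such functions $\psi$, we obtain $\pr\{Q^1>\ell\}\sim\alpha^*\ell^\delta/|\delta|$. \qed

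\end{document}
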